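# Scouts and Refunds: Minimax Regret of Delayed Online Learning with Local Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Shamir and Szlak (2017), a learner may move each of $T$ adversarial losses by at most $M$ positions, and then plays with feedback delayed by $\tau$ rounds. Their algorithm needs $M\approx\tau^2$ to remove the effect of the delay, while their lower bound covers only $M<\tau/3$. We determine the minimax regret up to absolute constants for every $M$ and $\tau$, once $T$ exceeds $\tau^2$ by a logarithmic factor.

For convex losses and $M=r(\tau+1)$, the regret is $\Theta\big((\tau+1)^{1/(2^{r+2}-2)}\sqrt T\big)$. A window of order $\tau\log\log\tau$ is therefore necessary and sufficient for $O(\sqrt T)$ regret. For experts and for multi-armed bandits, the window acts exactly as a reduction of the delay from $\tau$ to $(\tau-2M)_+$.

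Our algorithms build on the Banker-OMD accounting of Huang, Dai and Huang (2023), which separates regret into an investment and immediate costs. We show that reordering can shrink the investment and, on the simplex, refund the immediate costs.

## 1 Introduction

Delayed feedback is a basic obstacle in online learning. If every loss is revealed $\tau$ rounds late, the optimal regret grows from $\sqrt T$ to $\sqrt{\tau T}$ (Weinberger and Ordentlich, 2002). The hard instances repeat one loss for $\tau$ rounds, so the learner pays for all its copies before seeing any of them.

Such instances depend on the order of the losses, which a learner can often influence. For example, a server with a buffer of requests can answer them slightly out of order. Shamir and Szlak (2017) modeled this by allowing each loss to be moved by at most $M$ positions. They proved a regret bound of $O(\sqrt T(1+\tau/\sqrt M))$ for $M\ge\tau$, and a lower bound of $\Omega(\sqrt{\tau T})$ for $M<\tau/3$. Their work left open which window first helps, whether the upper bound is tight, and what happens under bandit feedback. These are parts of one question:

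***How much feedback delay can a reordering window of size $M$ cancel?***

We answer it with matching upper and lower bounds.

### 1.1 Our Contribution

Our starting point is Banker-OMD (Huang et al., 2023), which treats the Bregman terms of mirror descent as savings. Delay enters its regret bound only through the *investment*, the amount tied up in accounts that await feedback. Each account also has an *immediate cost*, which depends on that account alone. We use permutations to reduce each term.

**Convex losses (Section 4).** We serve a sparse random set of losses early, as *scouts*. Few scouts are outstanding at any time, so they need little investment. They guide a denser second layer, which guides a third, and so on. A lower bound shows that this is optimal for every $M$ and $\tau$.

**Experts and bandits (Section 5).** We give a whole block of losses one account, so only a constant number of accounts are open. The immediate cost is now large, but it is bounded by a sum of covariances within the block. Losses served late can *earn back* these covariances using losses served early. A window of $\lceil\tau/2\rceil$ then removes the delay.

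**Unknown delays (Section 6).** For experts with arbitrary delays $d_j$, the total delay $\sum_jd_j$ can be replaced by $\sum_j(d_j-2M)_+$, up to a logarithmic factor.

The table compares the results for long horizons. Here $d=(\tau-2M)_+$ and $K$ is the number of actions.

| Setting | Previous upper bound | Minimax regret (this paper) |
|---|---|---|
| Convex, $M\le0.99\tau$ | $\sqrt{\tau T}$ | $\Theta(\sqrt{\tau T})$ |
| Convex, $M=\tau+1$ | $\sqrt{\tau T}$ | $\Theta(\tau^{1/6}\sqrt T)$ |
| Convex, $M=2(\tau+1)$ | $\sqrt{\tau T}$ | $\Theta(\tau^{1/14}\sqrt T)$ |
| Convex, $M\ge\tau\log_2\log_2\tau$ | $\sqrt T(1+\tau/\sqrt M)$ | $\Theta(\sqrt T)$ |
| Experts, $M=O(\tau)$ | $\sqrt{\tau T\ln K}$ | $\Theta(\sqrt{(d+1)T\ln K})$ |
| Bandits | $\sqrt{KT}+\sqrt{\tau T\ln K}$ | $\Theta(\sqrt{KT}+\sqrt{dT\ln K})$ |

### 1.2 Related Work

For local permutations, the closest work is Shamir and Szlak (2017), who shuffle consecutive blocks uniformly. We share their observation that a randomly placed loss is an unbiased sample of its neighbors. We know of no later improvement of their bounds.

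For delays without reordering, see Joulani et al. (2013) and the recent reduction of Ryabchenko et al. (2026). The bandit rate is due to Cesa-Bianchi et al. (2016) and Zimmert and Seldin (2020), and we borrow the hybrid regularizer of the latter. Gatmiry and Schneider (2024) study general feedback patterns, which are imposed on the learner rather than chosen by it.

Two further ideas come from other problems. Our layer densities and the threshold argument in our lower bound adapt the doubly exponential grids of batched bandits (Perchet et al., 2016; Gao et al., 2019). Kanade et al. (2012) offset the cost of blockwise play with randomly placed, more aggressive updates in distributed prediction. Our refund is in the same spirit.

## 2 Problem Setup: Delayed Learning with Local Permutations

**Notations.** We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\Delta=\tau+1$. The $a$-th unit vector is $\mathbf 1_a$. The Bregman divergence of a regularizer $\Psi$ is $D(u,x)=\Psi(u)-\Psi(x)-\langle\nabla\Psi(x),u-x\rangle$. For a distribution $p$ on $[K]$, $\operatorname{Cov}_p$ treats vectors in $\mathbb R^K$ as random variables. All hidden constants are absolute.

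The integers $T\ge1$ and $M,\tau\ge0$ are known. An oblivious adversary fixes losses $f_1,\dots,f_T$ on a compact convex set $\mathcal X$. We call their indices *items*. Before play, the learner draws a permutation $\pi$ of $[T]$ with $|\pi(j)-j|\le M$ for all $j$.

Item $j$ is served in round $\pi(j)$, when the learner picks $x_j\in\mathcal X$ and pays $f_j(x_j)$. Its feedback arrives at the end of round $\pi(j)+\tau$. Thus item $j$ *sees* item $i$ exactly when $\pi(i)\le\pi(j)-\Delta$.

We consider three settings.

- **Convex losses.** The regularizer $\Psi$ is $1$-strongly convex in some norm, and a point $x_0$ satisfies $D(u,x_0)\le1$ for all $u\in\mathcal X$. Losses are convex, with subgradients of dual norm at most $1$. The feedback is the function $f_j$.
- **Experts.** The domain is the simplex on $K\ge2$ actions, and $f_j(x)=\langle\ell_j,x\rangle$ with $\ell_j\in[0,1]^K$. The feedback is $\ell_j$.
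- **Bandits.** The losses are as for experts, but the learner draws $A_j\sim x_j$ and observes only $\ell_j(A_j)$.

**Definition 2.1.** The regret of a learner is
$$\mathfrak R_T=\mathbb E\Big[\sum_{j=1}^Tf_j(x_j)\Big]-\min_{u\in\mathcal X}\sum_{j=1}^Tf_j(u).$$
The minimax regret $\mathfrak R_T^*$ is the infimum over learners of the supremum over losses. For convex losses, we take the worst admissible pair $(\mathcal X,\Psi)$.

## 3 The Banker Ledger

We recall the accounting of Huang et al. (2023) in the form we need. As usual, $\Psi$ is assumed differentiable at $x_0$ and at the minimizers below. A *ledger* holds open accounts and savings, each consisting of an amount and a point of $\mathcal X$. It supports three operations.

1. **Open** an account of amount $\sigma$. Withdraw amounts $\alpha_r$ from savings at points $z_r$, with $\sum_r\alpha_r=\sigma$. If all savings run out, *invest* the remainder at $x_0$ and include it in this sum. The account's *opening point* is $y=\arg\min_{x\in\mathcal X}\sum_r\alpha_rD(x,z_r)$.
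2. **Split** an open account into several with the same opening point and the same total amount.
3. **Close** an account $(\sigma,y)$ with a vector $g$. This deposits savings of amount $\sigma$ at $z=\arg\min_{x\in\mathcal X}\{\langle g,x\rangle+\sigma D(x,y)\}$.

The *immediate cost* of a closing is
$$c=\max_{x\in\mathcal X}\{\langle g,y-x\rangle-\sigma D(x,y)\}.$$
If $\Psi$ is $1$-strongly convex, then $c\le\|g\|_*^2/(2\sigma)$. Accounts still open when the game ends are closed in the analysis only.

**Lemma 3.1** (after Huang et al., 2023). *Suppose that the total amount in open accounts never exceeds $\Sigma$. Then, summing over all closings $s$, every $u\in\mathcal X$ satisfies*
$$\sum_s\langle g_s,y_s-u\rangle\le\underbrace{\Sigma\cdot D(u,x_0)}_{\text{investment}}+\underbrace{\sum_sc_s}_{\text{immediate costs}}.$$

Appendix A gives the proof. With equal amounts, the ledger can be run as the interleaving of Weinberger and Ordentlich (2002). What matters for us is that the bound holds on every sample path and that $c_s$ involves no other account. Section 6 also needs unequal amounts and pooled withdrawals.

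**Corollary 3.2.** *In the convex setting, open $n$ accounts of amount $\sqrt{n/(2m)}$, with at most $m$ open at once. Close account $s$ with a subgradient of a loss $f^{(s)}$ at $y_s$. Then $\sum_s\big(f^{(s)}(y_s)-f^{(s)}(u)\big)\le\sqrt{2mn}$ for all $u\in\mathcal X$.*

## 4 Application I: Convex Losses

### 4.1 High-Level Design Ideas

**One layer of scouts.** From every $P$ consecutive items, choose one at random and serve it about $\Delta$ rounds early. There are $T/P$ scouts, and about $\Delta/P$ are outstanding at a time. By Corollary 3.2, their regret is about $\sqrt{\Delta T}/P$.

Every other item sees all the scouts that precede it in the original order. It can therefore follow an undelayed ledger run on the scouts. Each scout represents $P$ items, so these items have regret about $P\sqrt{T/P}$. Taking $P=\Delta^{1/3}$ gives $\Delta^{1/6}\sqrt T$ in total.

**Several layers.** Each further $\Delta$ units of window let the scouts have scouts of their own. With spacings $P_1>\dots>P_k$, the regret is about
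$$\sqrt T\left(\frac{\sqrt\Delta}{P_1}+\frac{\sqrt{P_1}}{P_2}+\dots+\frac{\sqrt{P_{k-1}}}{P_k}+\sqrt{P_k}\right).$$

**Windows between multiples of $\Delta$.** Serving scouts early postpones the other items by about $\Delta/P_k$ rounds. Hence $k$ layers of scouts fit into a window $M=k\Delta-v$ if $\Delta/P_k\gtrsim v$.

### 4.2 Banker-Scout and the Minimax Regret

**Algorithm 1: Banker-Scout.** The inputs are powers of two $P_1>\dots>P_k>P_{k+1}=1$ and an integer $H$. Let $T'=P_1\lfloor T/P_1\rfloor$.

1. *Choose leaders.* Divide $[T']$ into consecutive *$i$-cells* of length $P_i$. Each item leads its own $(k+1)$-cell. For $i=k,\dots,1$, each $i$-cell independently adopts the leader of a uniformly random $(i+1)$-cell inside it. Let $S_i$ be the set of leaders of $i$-cells, with $S_0=\emptyset$. *Layer $i$* is $S_i\setminus S_{i-1}$.
2. *Schedule.* Give item $j$ of layer $i$ the key $t(j)=j+(i-1)H$. Serve $[T']$ in order of keys, breaking ties by index. Later items stay in place and play $x_0$.
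3. *Run the ledgers.* For $i\in[k]$, ledger $i$ has one account per $i$-cell, opened in order. Each account is closed with its leader's loss before the next one opens. Ledger $0$ does the same for the $1$-cells, but closes account $s$ just before account $s+m$ opens, where $m=\lceil H/P_1\rceil+1$. Amounts are set by Corollary 3.2.
4. *Play.* An item in layer $1$ plays the opening point of its cell in ledger $0$. An item in layer $i+1$ plays the opening point of its $i$-cell in ledger $i$. If the required feedback has not arrived, the item plays $x_0$.

To state the result, define
$$\gamma_k=\frac1{2-2^{1-k}},\qquad k=\Big\lfloor\frac M\Delta\Big\rfloor+1,\qquad v=k\Delta-M,\qquad\Gamma=\frac{\max\{v^{\gamma_k},\Delta^{\gamma_{k+1}}\}}{\sqrt\Delta}.\tag{1}$$

**Theorem 4.1** (Convex losses). *For all $M,\tau,T$,*
$$\mathfrak R_T^*=O\big(\Gamma\sqrt T+\Delta\ln\ln(16\Delta)\big).$$
*If $T\ge\Delta^2$, then $\mathfrak R_T^*\ge\Gamma\sqrt T/230$, even for linear losses on a Euclidean cube. Hence $\mathfrak R_T^*=\Theta(\Gamma\sqrt T)$ whenever $T\ge(\Delta\ln\ln(16\Delta))^2$.*

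**Remark 4.2.** We always have
$$\Delta^{1/(2^{k+2}-2)}\le\Gamma\le\Delta^{1/(2^{k+1}-2)},$$
with equality on the right when $\Delta$ divides $M$. Thus the regret is $o(\sqrt{\tau T})$ exactly when $M\ge(1-o(1))\tau$. It is $O(\sqrt T)$ exactly when $M\ge\Delta(\log_2\ln\Delta-O(1))$.

### 4.3 Sketch of the Lower Bound

Give each block of $\Delta$ items its own coordinate, with a weak bias of unknown sign. The window lets the learner probe a block in at most $k$ successive batches before about $v$ items must have been served. Some batch is therefore much larger than everything served before it. The adversary picks a bias that is just undetectable when that batch is played. Appendix B proves both bounds.

## 5 Application II: Experts and Bandits

### 5.1 High-Level Design Ideas

Use one account of amount $\sigma$ for each block of $B\approx\tau/2$ items. Only $O(1)$ accounts are open at once, so the investment has no factor of $\tau$. For the entropy regularizer, the immediate cost of a block with opening point $y$ is of order
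$$\frac1\sigma\sum_{i,j}\operatorname{Cov}_y(\ell_i,\ell_j).$$
Its $B^2$ terms are the source of the usual $\sqrt{\tau T}$ regret.

Now move each item by $-B$ or $+B$ at random. For $i<j$, item $i$ is early and item $j$ is late with probability $1/4$. In that event, $j$ sees $i$ whenever $j-i>\tau-2B$. Item $j$ can then lean toward actions that did well on item $i$. Its expected gain is proportional to $\operatorname{Cov}_y(\ell_i,\ell_j)$, and the right coefficient cancels that term of the cost.

### 5.2 Banker-Refund

Let $\Psi(x)=\sum_a\psi(x_a)$ with $\psi(x)=x\ln x-2\beta\sqrt x$, and let $x_0$ be uniform. Set
$$(\beta,\kappa)=(0,0)\ \text{ for experts},\qquad(\beta,\kappa)=\Big(\frac{\ln K}{\sqrt K},\frac{4K}{\ln K}\Big)\ \text{ for bandits},$$
and $\Lambda=1+\beta\sqrt K/2$. For an opening point $y$, define
$$w_a=\frac1{\psi''(y_a)}=\frac{y_a}{1+\beta/(2\sqrt{y_a})},\qquad W=\sum_aw_a,\qquad p=\frac wW.$$

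**Algorithm 2: Banker-Refund.** Assume $\tau\ge1$. If $M\ge\tau/4$, let $B=\min\{M,\lceil\tau/2\rceil\}$. Otherwise let $B=\tau$ and skip Step 1. Fix $\sigma\ge128B\Lambda$. Divide the items into $n=\lfloor T/B\rfloor$ blocks of length $B$. Leftover items stay in place and play $x_0$.

1. *Swap.* For each $r\in[B]$, toss an independent fair coin to pair the blocks as $(1,2),(3,4),\dots$ or as $(2,3),(4,5),\dots$. Swap the $r$-th items of paired blocks. In blocks $2,\dots,n-1$, call an item *early* if it moves by $-B$ and *late* if it moves by $+B$.
2. *Open.* Before round $\max\{1,(b-2)B+1\}$, open an account of amount $\sigma$ for block $b$. Let $y$ be its opening point.
3. *Play.* Each item $j$ of the block is independently a *probe* with probability $1/2$. A probe draws $A_j\sim y$. Any other item uses
$$x_j=y+\frac{128}\sigma\sum_{i\in V_j}\big(1-\ell_i(A_i)\big)\frac{w_{A_i}}{y_{A_i}}(\mathbf 1_{A_i}-p).\tag{2}$$
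If $j$ is late, $V_j$ consists of the early probes $i<j$ of its block whose feedback has arrived. Otherwise $V_j=\emptyset$.
4. *Close.* Just before block $b+7$ opens, close the account of block $b$. For experts use $\hat G=\sum_j\ell_j$. For bandits use $\hat G=\sum_{j\text{ probe}}2\ell_j(A_j)\mathbf 1_{A_j}/y_{A_j}$. Both sums range over block $b$.

**Theorem 5.1** (Experts and bandits). *Let $\tau\ge1$ and $d=(\tau-2M)_+$. Banker-Refund ensures*
$$\mathfrak R_T\le21\sigma\ln K+\frac{(1+4\kappa+2d)T}\sigma+3B.$$
*If $T\ge\Delta^2\ln K$, and also $T\ge K$ for bandits, then*
$$\mathfrak R_T^*=\begin{cases}\Theta\big(\sqrt{(d+1)T\ln K}\big)&\text{for experts},\\[2pt]\Theta\big(\sqrt{KT}+\sqrt{dT\ln K}\big)&\text{for bandits}.\end{cases}$$

Appendix C gives the proof.

**Remark 5.2.** At $M=\lceil\tau/2\rceil$, the delay has disappeared on the simplex, while general convex losses still cost $\Theta(\sqrt{\tau T})$. A refund requires late items to gain what early items lose. In the cube instances of Theorem 4.1, one comparator is optimal in expectation for every item, so no item can gain against it.

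## 6 Application III: Experts with Unknown Delays

Now let the adversary also fix a hidden delay $d_j\ge0$ for each item. The vector $\ell_j$ arrives at the end of round $\pi(j)+d_j$. Assume $M\ge1$, and define the *excess delay*
$$\mathfrak D_M=\sum_j(d_j-2M)_+.$$

Call $j$ a *straggler* if $d_j>4M$. One straggler should not keep a whole block's account open. We give it a small account of its own, inversely proportional to the backlog, following the scaling of Huang et al. (2023).

Run Steps 1–3 of Algorithm 2 with $B=M$, but open each block's account with amount $2\sigma$. Equation (2) is unchanged. Just before block $b+7$ opens, split the account of block $b$ as follows.

- Amount $\sigma$ is closed with the total loss vector of the block's non-stragglers.
- Each straggler $j$, in increasing order, receives an account of amount $\sigma/(M+\rho_j)$. Here $\rho_j$ is the number of straggler accounts already open.
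- Any remainder is closed with the zero vector.

Before each opening of a block $b'$, also close every straggler account $j$ with $j+M+d_j\le(b'-2)M$, using the vector $\ell_j$.

**Theorem 6.1.** *For every $\sigma\ge128M$, this algorithm ensures*
$$\mathfrak R_T\le\sigma(15+\ln T)\ln K+\frac{T+5\mathfrak D_M}\sigma+3M.$$
*In particular, if $\sigma$ is tuned using $\mathfrak D_M$ and $T\ge2$, then*
$$\mathfrak R_T=O\big(\sqrt{(T+\mathfrak D_M)\ln K\ln T}+M\ln K\ln T\big).$$

Appendix D gives the proof.

## 7 Conclusion and Future Directions

We determined the minimax regret of delayed learning with local permutations for convex losses, experts and bandits. Removing the delay requires a window of order $\tau\log\log\tau$ in general, and a window of about $\tau/2$ on the simplex.

Some questions remain. We did not optimize the additive terms, which matter at short horizons. Our convex lower bound uses dimension $\lfloor T/\Delta\rfloor$, and we do not know which other domains admit a refund. Finally, the model fixes the permutation before play, and our convex lower bound does not cover permutations chosen adaptively.

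# Supplementary Materials

## A Technical Details for the Ledger

**Proof of Lemma 3.1.** At an opening, the function $\Phi(x)=\sum_r\alpha_rD(x,z_r)$ equals $\sigma\Psi$ plus an affine function. Since $y$ minimizes $\Phi$ and $\Phi(y)\ge0$,
$$\sum_r\alpha_rD(u,z_r)=\Phi(y)+\langle\nabla\Phi(y),u-y\rangle+\sigma D(u,y)\ge\sigma D(u,y).$$
At a closing, the optimality of $z$ gives $\langle g,z-u\rangle\le\sigma\big(D(u,y)-D(u,z)-D(z,y)\big)$. Hence
$$\langle g,y-u\rangle\le\sigma D(u,y)-\sigma D(u,z)+c.$$

Define a potential as the sum of (amount) $\times\,D(u,\text{point})$ over all accounts and savings. It starts at zero and stays nonnegative. An opening raises it by at most $D(u,x_0)$ times the amount invested, and a split leaves it unchanged. A closing lowers it by at least $\langle g,y-u\rangle-c$.

Finally, the total invested always equals the open amount plus the savings. Just after the last investment there are no savings, so this total is at most $\Sigma$. ∎

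Corollary 3.2 follows by convexity, since the bound is at most $m\sigma+n/(2\sigma)$.

## B Technical Details for Banker-Scout

### B.1 Choice of Parameters

Let $\Delta_0$ be a sufficiently large absolute constant, and assume $\Delta\ge\Delta_0$. Let $k^*$ be the largest $k$ with $\Delta\ge16^{2^{k+1}-1}$. Then $1\le k^*\le\log_2\log_2\Delta$.

In Appendices B.1–B.3, $(k,v)$ is any pair of integers with
$$1\le k\le k^*,\qquad0\le v\le\Delta/16,\qquad k\Delta-v\le M.\tag{3}$$
Put
$$\nu=\max\{v,\Delta^{1-1/(2^{k+1}-1)}\},\qquad A=\nu^{\gamma_k}=\max\{v^{\gamma_k},\Delta^{\gamma_{k+1}}\},\qquad a=A/\sqrt\Delta.$$
Then $a\ge1$, $\Delta^{2/3}\le\nu\le\Delta/16$ and $\Delta/\nu\le a^2$. The numbers $p_i=\Delta A^{2^{1-i}-2}$ decrease in $i$ and satisfy
$$p_0=\Delta,\qquad p_k=\Delta/\nu,\qquad\sqrt{p_i}/p_{i+1}=a.$$

For $i\in[k]$, let $P_i$ be the largest power of two not exceeding $4^{k-i}p_i/2$. Then $8\le P_k\le\Delta/(2\nu)$, and $P_i\ge4P_{i+1}$ for $1\le i<k$. Writing $P_0=\Delta$, we obtain
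$$\sqrt{P_k}\le a,\qquad\frac{\sqrt{P_i}}{P_{i+1}}\le12a\,2^{-(k-i)}\quad(0\le i<k).\tag{4}$$

Finally, let $J=2k+1$ and $H=\Delta+2J$. For large $\Delta_0$ we have $J^2\le\Delta^{2/3}$, $J\le\Delta/4$ and $P_1\le4^k\sqrt\Delta\le\Delta$.

### B.2 Validity of the Schedule

**Lemma B.1.** *Every item moves by at most $M$. If $(k+1)H\le t(j)\le T'$, then $j$ sees every item of key at most $t(j)-H$.*

*Proof.* The layer densities are $q_1=1/P_1$ and $q_l=1/P_l-1/P_{l-1}$ for $2\le l\le k+1$. They sum to $1$. Let $\operatorname{clip}$ denote projection onto $[0,T']$, and set
$$F(t)=\sum_lq_l\operatorname{clip}\big(t-(l-1)H\big).$$
This function is nondecreasing and $1$-Lipschitz, with slope $1$ on $[kH,T']$.

For $s\le T'$, the count $|S_i\cap[s]|$ differs from $s/P_i$ by less than $1$, and it is exact for $i=k+1$. So the number of keys at most an integer $t$ is within $2k$ of $F(t)$. Allowing for ties,
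$$|\pi(j)-F(t(j))|\le J.\tag{5}$$

Let $\mu=\sum_lq_l(k+1-l)=\sum_{i\le k}1/P_i$, so that $2\nu/\Delta\le\mu\le1/6$. For $j$ in layer $i$, the number $\operatorname{clip}(j+(i-l)H)-j$ lies between $0$ and $(i-l)H$. It therefore lies in $[-(l-1)H,(k+1-l)H]$. Averaging over $l$ and using (5) gives
$$-(k-\mu)H-J\le\pi(j)-j\le\mu H+J.$$
Both sides are within the window, because
$$(k-\mu)H+J\le k\Delta-2\nu+J^2\le k\Delta-v\le M,$$
$$\mu H+J\le\Delta/6+2J\le15\Delta/16\le M.$$

For the second claim, let $t(j')\le t(j)-H$. By (5),
$$\pi(j')\le F(t(j)-H)+J=F(t(j))-H+J\le\pi(j)-\Delta.\qquad∎$$

### B.3 Regret Analysis

**Lemma B.2.** *Under (3), Banker-Scout has regret $O(a\sqrt T+k\Delta)$.*

*Proof.* The point prescribed for an item $j\le T'$ depends only on items of key at most $t(j)-H$. In layer $1$, this follows from the choice of $m$. In layer $i+1$, the point depends only on items of smaller index in layers at most $i$.

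By Lemma B.1, at most $(2k+1)H+P_1=O(k\Delta)$ items fall back to $x_0$. Every point of $\mathcal X$ is within distance $\sqrt2$ of $x_0$, so these items add $O(k\Delta)$ regret. We may thus assume that every item in $[T']$ plays its prescribed point.

Fix $u\in\mathcal X$. By Corollary 3.2, layer $1$ has regret at most
$$\sqrt{2mT'/P_1}=O\big(\sqrt{\Delta T}/P_1+\sqrt T\big).$$

Next consider layer $i+1$ and an $i$-cell $C$ with opening point $y_C$ in ledger $i$. Put $Z_C=\sum_{j\in C}(f_j(y_C)-f_j(u))$. The point $y_C$ is independent of the random choices inside $C$. Each $j\in C$ is the leader of $C$ with probability $1/P_i$, and belongs to layer $i+1$ with probability $1/P_{i+1}-1/P_i$.

Corollary 3.2 with $m=1$, applied to the leaders, gives $\sum_C\mathbb E[Z_C]/P_i\le\sqrt{2T/P_i}$. The expected regret of layer $i+1$ is therefore
$$\Big(\frac1{P_{i+1}}-\frac1{P_i}\Big)\sum_C\mathbb E[Z_C]\le\sqrt{2T}\,\frac{\sqrt{P_i}}{P_{i+1}}.$$
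Summing over the layers with (4) proves the lemma. ∎

### B.4 Proof of the Upper Bound in Theorem 4.1

Let $(k,v)$ now be given by (1), and note that $\Gamma\ge1$. Without any permutation, Corollary 3.2 with $m=\Delta$ gives regret $\sqrt{2\Delta T}$. This is $O(\Gamma\sqrt T)$ if $\Delta<\Delta_0$, or if $k=1$ and $v>\Delta/16$. In the remaining cases we apply Lemma B.2.

- If $k>k^*$, use the pair $(k^*,0)$. The maximality of $k^*$ gives $a=\Delta^{1/(2^{k^*+2}-2)}\le16^{7/6}$.
- If $k\le k^*$ and $v\le\Delta/16$, use $(k,v)$. Then $a=\Gamma$.
- If $2\le k\le k^*$ and $v>\Delta/16$, use $(k-1,0)$. Then $a=\Delta^{\gamma_k}/\sqrt\Delta\le16\Gamma$. ∎

### B.5 Proof of the Lower Bound in Theorem 4.1

Independent uniform signs on $[-1,1]$ force regret at least $\sqrt{T/2}$ under any permutation. We may therefore assume $\Gamma\ge6$.

If the second term attains the maximum in (1), replace $(k,v)$ by $(k+1,\Delta)$. In either case,
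$$1\le v\le\Delta,\qquad M\le M':=k\Delta-v,\qquad A:=v^{\gamma_k}=\Gamma\sqrt\Delta.$$
Let $n=\lfloor T/\Delta\rfloor$, and let block $b\in[n]$ be $I_b=\{(b-1)\Delta+1,\dots,b\Delta\}$. Since $6\le\Gamma\le\Delta^{1/(2^{k+1}-2)}$ and $T\ge\Delta^2$, we have $n\ge\Delta\ge2k$.

Take $\mathcal X=[-\delta,\delta]^n$ with $\delta=n^{-1/2}$, and $\Psi(x)=\|x\|_2^2/2$ with $x_0=0$. Fix a learner, and let $R$ be its worst-case regret.

**Lemma B.3.** *For real $N\ge1$, let $U_N$ be the number of items in $\bigcup_bI_b$ that see at most $N$ items of their own block. Then $\mathbb E[U_N]\le8R\sqrt{nN}$.*

*Proof.* Let $\varepsilon=1/(4\sqrt N)$, and draw independent uniform signs $\omega_1,\dots,\omega_n$. For $j\in I_b$, set $f_j(x)=-\xi_jx(b)$. Given $\omega$, the $\xi_j\in\{\pm1\}$ are independent with mean $\varepsilon\omega_b$. All other losses are zero.

Against the comparator $\delta\omega$, item $j\in I_b$ has conditional expected regret
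$$\varepsilon\big(\delta-\mathbb E[\omega_bx_j(b)\mid\pi]\big)\ge0.$$
The two possible laws of $\xi_j$ have KL divergence $\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2$. Neither $\pi$ nor the other blocks carry information about $\omega_b$. If $j$ sees at most $N$ items of $I_b$, Pinsker's inequality gives
$$\mathbb E[\omega_bx_j(b)\mid\pi]\le\delta\varepsilon\sqrt{2N}\le\delta/2.$$
Thus $R\ge\mathbb E[U_N]\,\varepsilon\delta/2$. ∎

**Counting early items.** For $0\le i\le k$, let
$$m_i(b)=\big|\{j\in I_b:\pi(j)\le(b-1)\Delta-M'+i\Delta\}\big|.$$
The window forces $m_0(b)=0$. An item counted by $m_i(b)$ sees at most $m_{i-1}(b)$ items of $I_b$.

Fix $b\le n-k+1$. The first $(b-1)\Delta+v$ rounds serve at least $v$ items of index above $(b-1)\Delta$. These indices are at most $(b-1)\Delta+v+M'=(b+k-1)\Delta$. Those in $I_{b+r}$ are exactly the items counted by $m_{k-r}(b+r)$. Hence every admissible permutation satisfies
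$$\sum_{r=0}^{k-1}m_{k-r}(b+r)\ge v.\tag{6}$$

**Thresholds.** Let $\rho=A^{2^{1-k}}=A^2/v$, so that $\rho\ge\Gamma^2\ge36$. For $0\le s\le k$, define
$$N_{k-s}=\tfrac12\,16^sA^{2-2^{1-k+s}}=\tfrac v2\,16^s\rho^{1-2^s}.$$
Then $N_i\ge1$ for $i<k$. Using $2^s-1\ge s$ for the first relation, we have
$$\sum_{s=0}^{k-1}N_{k-s}<v,\qquad\frac{N_{k-s}}{\sqrt{N_{k-s-1}}}=\frac{4^sA}{4\sqrt2}\quad(0\le s<k).\tag{7}$$

Call block $b$ *$i$-critical* if $m_{i-1}(b)\le N_{i-1}$ and $m_i(b)>N_i$. Let $C_i$ be the number of such blocks. Since $U_{N_{i-1}}\ge C_iN_i$, Lemma B.3 and (7) give
$$\mathbb E[C_{k-s}]\le32\sqrt2\cdot4^{-s}R\sqrt n/A.\tag{8}$$

**Charging.** By (6) and (7), each $b\le n-k+1$ has some $r$ with $m_{k-r}(b+r)>N_{k-r}$. Take the smallest $i\ge1$ with $m_i(b+r)>N_i$. Then block $b+r$ is $i$-critical and $r\le k-i$. Charge $b$ to the pair $(b+r,i)$.

A pair with $i=k-s$ is charged at most $s+1$ times. Since $\sum_{s\ge0}(s+1)4^{-s}=16/9$, inequality (8) yields
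$$\frac n2\le n-k+1\le\sum_{s=0}^{k-1}(s+1)\,\mathbb E[C_{k-s}]\le\frac{81R\sqrt n}A.$$
Finally, $n\ge T/(2\Delta)$ gives $R\ge A\sqrt n/162\ge\Gamma\sqrt T/230$. ∎

## C Technical Details for Banker-Refund

### C.1 Validity

By Jensen's inequality,
$$1\ge W\ge\Big(1+\frac\beta2\sum_a\sqrt{y_a}\Big)^{-1}\ge\frac1\Lambda.$$
Hence $p_a\le\Lambda y_a$. The coefficients of the vectors $\mathbf 1_{A_i}-p$ in (2) are nonnegative and sum to at most $128B/\sigma\le1/\Lambda$. So $x_j$ is a distribution.

Block $b$ is served within rounds $(b-2)B+1,\dots,(b+1)B$. Since $\tau\le4B$, its feedback arrives by the end of round $(b+5)B$, in time for Step 4. At most seven accounts are open at once.

The ledger depends only on the losses, the probe coins and the probes' draws. Therefore the opening points and all probe data are jointly independent of $\pi$.

### C.2 Bound for Immediate Costs

**Lemma C.1.** *Suppose that an account $(\sigma,y)$ is closed with the vector $\hat G$ of Step 4, formed from a fixed set $I$ of at most $B$ items. Then*
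$$\mathbb E[c\mid y]\le\frac{8W}\sigma\sum_{\substack{i,j\in I\\i<j}}\operatorname{Cov}_p(\ell_i,\ell_j)+\frac{(1+4\kappa)B}\sigma.$$

*Proof.* Let $G=\sum_{j\in I}\ell_j$ and $\theta=\langle p,G\rangle\in[0,B]$. Subtracting $\theta$ from each coordinate of $\hat G$ does not change $c$. Dropping the simplex constraint then gives $c\le\sum_a\sup_{x\ge0}\phi_a(x)$, where
$$\phi_a(x)=(\hat G_a-\theta)(y_a-x)-\sigma D_\psi(x,y_a).$$

For $x\ge4y_a$, we have $\phi_a'(x)\le\theta-\sigma\ln(x/y_a)<0$. On $(0,4y_a]$, we have $\psi''\ge1/(8w_a)$, so $D_\psi(x,y_a)\ge(x-y_a)^2/(16w_a)$ there. Maximizing the resulting quadratic gives
$$c\le\frac4\sigma\sum_aw_a(\hat G_a-\theta)^2.$$
Since $\mathbb E[\hat G\mid y]=G$,
$$\mathbb E[c\mid y]\le\frac4\sigma\Big(W\operatorname{Cov}_p(G,G)+\sum_aw_a\operatorname{Var}(\hat G_a\mid y)\Big).$$

For experts the last sum is zero. For bandits, $\operatorname{Var}(\hat G_a\mid y)\le2B/y_a$ and $w_a/y_a\le2\sqrt{y_a}/\beta$. So the sum is at most $4B\sqrt K/\beta=\kappa B$. Finally, expand $\operatorname{Cov}_p(G,G)$ and bound each diagonal term by $1/4$. ∎

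### C.3 The Refund

Write $d_i$ for the delay of item $i$, so that $d_i=\tau$ in Section 5. If Step 1 is used and $2\le b\le n-1$, let $Q_b$ be the set of pairs $i<j$ in block $b$ with $j-i>d_i-2B$. Otherwise let $Q_b=\emptyset$.

**Lemma C.2.** *Given its opening point $y$, the expected loss of block $b$ equals*
$$\sum_{j\in\text{block }b}\langle\ell_j,y\rangle-\frac{8W}\sigma\sum_{(i,j)\in Q_b}\operatorname{Cov}_p(\ell_i,\ell_j).$$

*Proof.* Item $i$ contributes to $x_j$ exactly when $(i,j)\in Q_b$, item $i$ is an early probe, and item $j$ is a late non-probe. Distinct items of a block use distinct coins in Step 1. So for $(i,j)\in Q_b$, this event has probability $1/16$, independently of $y$.

On this event $A_i\sim y$, and
$$\mathbb E_{A\sim y}\Big[(1-\ell_i(A))\frac{w_A}{y_A}\big(\ell_j(A)-\langle p,\ell_j\rangle\big)\Big]=-W\operatorname{Cov}_p(\ell_i,\ell_j).$$
Multiplying by $\frac1{16}\cdot\frac{128}\sigma$ and summing over the pairs proves the claim. ∎

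The covariance terms of Lemmas C.1 and C.2 cancel, whatever their signs. Call a pair *unmatched* if it occurs in only one of the two sums. Since $|\operatorname{Cov}_p(\ell_i,\ell_j)|\le1/4$ and $W\le1$, each unmatched pair costs at most $2/\sigma$.

### C.4 Proof of Theorem 5.1

**Upper bound.** Suppose first that Step 1 is used. Then each of the blocks $2,\dots,n-1$ has at most $Bd$ unmatched pairs, because $(\tau-2B)_+=d$. The first and last blocks each have at most $B^2/2$, which cost at most $B$. If Step 1 is skipped, then $d>\tau/2=B/2$, so every block has at most $Bd$ unmatched pairs. The leftover items cost at most $B$.

We also have $D(u,x_0)\le\ln K+2\beta\sqrt K\le3\ln K$. Apply Lemma 3.1 with $\Sigma=7\sigma$ and take expectations, using that $\hat G$ is unbiased. Lemmas C.1 and C.2 then give the stated inequality.

Now choose
$$\sigma=\max\Big\{128B\Lambda,\sqrt{(1+4\kappa+2d)T/\ln K}\Big\}.$$
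The regret becomes $O\big(\sqrt{(1+\kappa+d)T\ln K}+\tau\Lambda\ln K\big)$. When $T\ge\Delta^2\ln K$, the last term is $O(\sqrt{T\ln K})$ for experts and $O(\sqrt{KT})$ for bandits.

**Lower bound.** Form $n'=\lfloor T/(d+1)\rfloor\ge\ln K$ groups of $d+1$ consecutive items, and give leftover items zero loss. All items in a group share one uniform vector in $\{0,1\}^K$, drawn independently across groups.

No item sees another item of its group. This is trivial if $d=0$. If $d>0$, two items of a group are served at most $d+2M=\tau$ rounds apart. So the learner's expected loss is $1/2$ on each grouped item.

We use the standard fact that the maximum of $K\ge2$ independent sums of $n'\ge\ln K$ uniform signs has expectation $\Omega(\sqrt{n'\ln K})$. It gives regret $\Omega(\sqrt{(d+1)T\ln K})$ for both experts and bandits.

For bandits, Auer et al. (2002, Theorem 5.1) give a distribution of losses on which every undelayed learner has expected regret at least $\frac1{20}\min\{\sqrt{KT},T\}$. These losses are i.i.d. given a hidden best arm. Their law is unchanged by $\pi$, and delay cannot help the learner. So the same bound holds here. ∎

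## D Technical Details for Unknown Delays

**Proof of Theorem 6.1.**

*Validity.* Block $b$ is split after round $(b+5)M$, which is at least $4M$ rounds after each of its items was served. So the learner knows which items are stragglers and has the losses of the others. The stragglers of one block receive at most $\sigma$ in total.

If $j+M+d_j\le(b'-2)M$, the feedback of $j$ has arrived before block $b'$ opens. The learner can therefore test the closing rule. All ledger operations are determined by the losses and delays, so the opening points are independent of $\pi$. Lemma C.2 applies, and Lemma C.1 applies with $I$ the set of non-stragglers in the block.

*Investment.* At most seven unsplit accounts are open, with total amount $14\sigma$. If the accounts of stragglers $j_1<j_2<\cdots$ are open together, then $\rho_{j_r}\ge r-1$. Their amounts thus sum to at most $\sigma(1+\ln T)$. We may take $\Sigma=\sigma(15+\ln T)$, and $D(u,x_0)\le\ln K$.

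*Block accounts.* In blocks $2,\dots,n-1$, an unmatched pair is of one of two kinds.

- It is a pair of non-stragglers outside $Q_b$. There are at most $\sum_i(d_i-2M)_+=\mathfrak D_M$ such pairs.
- It is a pair in $Q_b$ containing a straggler. There are at most $\mathfrak D_M/(2M)$ stragglers, hence at most $\mathfrak D_M/2$ such pairs.

After refunds, the block accounts therefore cost at most $(T+3\mathfrak D_M)/\sigma$. The first block, the last block and the leftover items add at most $3M$. Closing with the zero vector costs nothing.

*Straggler accounts.* By Pinsker's inequality, straggler $j$ has immediate cost at most $(M+\rho_j)/(2\sigma)$.

Suppose that a straggler $i<j$ is counted in $\rho_j$, where $j$ lies in block $b$. If $i$ lies in the same block, then $j-i<M<d_i$. Otherwise its account survived the opening of block $b+6$, so
$$i+M+d_i>(b+4)M\ge j+4M.$$
In both cases $j<i+d_i$. Summing over stragglers gives $\sum_j\rho_j\le\sum_id_i\le2\mathfrak D_M$. The stragglers thus cost at most
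$$\frac{\mathfrak D_M/2+2\mathfrak D_M}{2\sigma}\le\frac{2\mathfrak D_M}\sigma.$$

Substituting these bounds into Lemma 3.1 proves the theorem. ∎
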